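\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\title{Formula Games on Acyclic Networks of Monotone Gadgets\\ are Polynomial or PSPACE-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\AND}{\textsc{And}}
\newcommand{\OR}{\textsc{Or}}
\newcommand{\half}{\tfrac12}

\begin{document}
\maketitle

\begin{abstract}
Hearn proved Amazons PSPACE-complete by a method that has since become standard. The players take turns claiming variables, and White then sends signals from his variables through an acyclic network of monotone, single-use gadgets. Four gadgets (\AND, \OR, split, and choice) are known to make such a game hard in the plane.

We classify all finite sets of such gadgets. Allow constant signals, and let White's goal be to activate targets of a given total weight. The game is in P if the gadgets are all \emph{additive}, all \emph{matroidal}, or all \emph{fork-free}. In every other case it is PSPACE-complete, even on planar networks. The three conditions are decidable. The matroidal case extends Lehman's solution of the Shannon switching game, and the hard cases include gadgets from which neither a split nor a choice can be built.

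We also prove dichotomies for one-player endgames, and for networks with a single target when wires may cross. For planar networks with a single target, we show that either split or choice can be dropped from the standard four gadgets.
\end{abstract}

\section{Introduction}

\paragraph{Background.}
Amazons was shown PSPACE-complete by Hearn \cite{Hearn} and by Furtak et al.\ \cite{Furtak}. In Hearn's positions, play has two stages. First the players compete for variables, as in Schaefer's game on positive CNF formulas \cite{SchaeferGames}. Then White alone pushes signals from his variables, through wiring and logic, toward a supply of spare moves. Hearn and Demaine \cite{GPC} turned this into a general tool, Bounded Two-Player Constraint Logic: variables together with \AND, \OR, split (or fanout), and choice gadgets give a PSPACE-complete game in the plane. The networks involved are acyclic \cite{Acyclic}. The tool has been applied to Konane, Dou Shou Qi, Col, mis\`ere Partizan Arc Kayles, and other games \cite{GPC,Acyclic,BurkeHearn,Misere}.

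This supplies one sufficient list of gadgets. But someone studying a new game finds whatever gadgets its rules permit, and needs to know whether \emph{those} suffice. Demaine, Hendrickson, and Lynch \cite{DHL} remark that the minimal gadget sets for Constraint Logic are unknown; they obtain classifications in a different model, where robots walk through the gadgets. We give a complete classification for networks of the kind used in the Amazons proof, with weighted targets. It is analogous to Schaefer's dichotomy for satisfiability \cite{SchaeferSAT}, except that there are two players, and signals can be neither copied nor crossed for free.

\paragraph{Network Rules.}
A \emph{gadget} has a finite set $I$ of inputs and a finite set $O$ of outputs. These are its \emph{ports}, and they have a fixed cyclic order. The gadget is specified by its \emph{feasible} pairs $(X,Y)$, where $X\subseteq I$ and $Y\subseteq O$. We also say that $X$ \emph{enables} $Y$: if the inputs in $X$ are active, White may activate all the outputs in $Y$ together. We require that $(\emptyset,\emptyset)$ be feasible, and that a pair remain feasible when $X$ grows or $Y$ shrinks.

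\AND\ and \OR\ have two inputs and one output. A \emph{split} has one input, which enables both of its two outputs. A \emph{choice} has one input, which enables either of its two outputs but not both. Hearn's \emph{half crossover} has two inputs and two outputs, and $X$ enables $Y$ iff $|Y|\le|X|$.

Fix a finite set $\Gamma$ of gadgets. A \emph{network} is an acyclic arrangement of copies of these gadgets, together with \emph{variables} and \emph{constants} $0$ and $1$ (one output each) and \emph{targets} (one input each). Wires match outputs to inputs one-to-one. Each target has a nonnegative integer weight; we \emph{discard} an output by wiring it to a target of weight $0$. A network is \emph{planar} if it can be drawn without crossings, respecting the cyclic orders.

Suppose White holds a set $S$ of variables. He may activate any set of wires which is feasible at every gadget, and which includes no wire leaving a constant $0$ or a variable outside $S$. His \emph{score} is the largest total weight of targets he can activate. An instance of the \emph{$\Gamma$-game} is a network and an integer $k$. The players alternately take variables, White first, until none are free. White wins iff his score is at least $k$. Targets play the part of Hearn's victory gadget, and $k$ the part of Black's private room.

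\paragraph{Status.}
Let $f$ be a monotone Boolean function. A \emph{position} is any division of its variables into White's, Black's, and free. The \emph{status} of $f$ is $1$ if White can make $f$ true whoever moves next, $0$ if Black can make it false whoever moves next, and $\half$ otherwise. An extra variable never hurts its owner, so by strategy stealing, status $\half$ means that the next player wins. We use the following consequences freely.

A move changes the status by at most $\half$, and only in the mover's favor. From status $\half$, White has a move to $1$ and Black has a move to $0$. Taking a variable on which $f$ does not depend leaves the status unchanged. Finally, if $f$ has status at least $\half$ and $y$ is a further free variable, then $f\vee y$ has status $1$: White gets either $y$ or the first move in $f$.

\paragraph{Three Kinds of Gadget.}
\begin{itemize}
\item A gadget is \emph{additive} if, for all nonnegative integer weights $w$ on its outputs, the function
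\[ \varphi_w(X)=\max\{w(Y): X\text{ enables }Y\} \]
has the form $c+\sum_{a\in X}c_a$.
\item Call the sets $(I\setminus X)\cup Y$, for feasible $(X,Y)$, \emph{independent}. A gadget is \emph{matroidal} if they are the independent sets of a matroid.
\item A gadget is \emph{deterministic} if $X$ enables $Y$ whenever it enables each member of $Y$. Its outputs then compute monotone Boolean functions. A \emph{fork} in a list of such functions is a move, by either player in any position, that changes the status of two of them. A gadget is \emph{fork-free} if it is deterministic and its outputs have no fork.
\end{itemize}
The last two conditions are finite checks. The first is a sentence of linear arithmetic, so it is also decidable. Table~\ref{tab} gives examples.

\begin{table}[htbp]
\centering
\begin{tabular}{l|ccc}
 & additive & matroidal & fork-free\\ \hline
\AND & no & no & yes\\
\OR & no & yes & yes\\
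split & yes & no & no\\
choice & yes & yes & no\\
half crossover & no & yes & no\\
comparator & no & no & yes\\
pentagon & no & no & no
\end{tabular}
\caption{\label{tab}A set of gadgets gives a polynomial game if its members share a ``yes'', and a PSPACE-complete planar game otherwise (Theorem~\ref{thm:main}).}
\end{table}

The \emph{comparator} \cite{MS} maps $(a,b)$ to $(a\wedge b,a\vee b)$. The \emph{pentagon} has five inputs, regarded as the vertices of a $5$-cycle, and two outputs. Two adjacent inputs enable the first output, two nonadjacent inputs enable the second, and any three enable both. Changing one input changes at most one output. Networks inherit this property, and determinism, so pentagons can build neither a split nor a choice. However, any opening move by Black lowers both statuses from $1$ to $\half$. This is a fork, and by our main theorem the pentagon alone gives a PSPACE-complete game.

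\section{Polynomial Cases}

The \emph{value} of a game is White's score under optimal play, with Black minimizing.

\paragraph{Prices.}
An additive gadget turns prices on its outputs into prices on its inputs.

\begin{lem}\label{lem:additive}
If all gadgets in $\Gamma$ are additive, the $\Gamma$-game is in P.
\end{lem}

\begin{proof}
The outputs of the last gadget in a topological order all lead to targets, with some weights $w$. Write $\varphi_w(X)=c+\sum_{a\in X}c_a$. Replace the gadget and its targets by a target of weight $c_a\ge0$ on each input wire $a$, and subtract $c$ from $k$. The winner is unchanged, and the total weight does not grow. Repeat.

When no gadgets remain, the score is a constant plus the weights attached to White's variables. Sort these weights as $w_1\ge w_2\ge\cdots$. By always taking a heaviest free variable, White secures at least $w_1+w_3+\cdots$, and Black secures at least $w_2+w_4+\cdots$. This determines the value.
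\end{proof}

\paragraph{Forks.}
Functions with no fork behave as if they had no variables in common. We prove this by a simulation argument, of the kind used to compare Hex regions \cite{Selinger}.

\begin{lem}\label{lem:replace}
Let $f_1,\dots,f_m$ be monotone Boolean functions with no fork. Let $u_j$ be the initial status of $f_j$ if that is $0$ or $1$, and a new variable otherwise. Let $y$ be a list of further variables, and $h$ a nondecreasing real function. Then for either choice of first player, the games with scores $h(f_1,\dots,f_m,y)$ and $h(u_1,\dots,u_m,y)$ have the same value.
\end{lem}

\begin{proof}
White plays the first game while imagining the second, in which he plays optimally. After each of his turns, the status of every $f_j$ will be at least that of $u_j$.

If Black takes a variable in $y$, White copies this into the imagined game. Any other Black move lowers the status of at most one $f_j$, by $\half$. Suppose this breaks the invariant. If $u_j$ has status $1$, White restores $f_j$ to status $1$. Otherwise $u_j$ is free, and White imagines that Black has taken it.

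Whenever it is White's turn in the imagined game, he makes his move there. If he takes $u_j$, then $f_j$ has status at least $\half$, and he raises it to $1$. If he takes a variable in $y$, he takes it in the real game too, unless he already holds it. When no real move is called for, he takes an arbitrary variable.

At the end, White holds every variable of $y$ which Black does not hold in the imagined game, and $f_j=1$ whenever $u_j$ has nonzero status. So the real score is at least that of any completion of the imagined game, and hence at least its value. The same argument for Black gives the opposite inequality.
\end{proof}

\begin{lem}\label{lem:forkfree}
If all gadgets in $\Gamma$ are fork-free, the $\Gamma$-game is in P.
\end{lem}

\begin{proof}
The first gadget in a topological order is fed by constants, and by variables used nowhere else. Find the statuses of its outputs by exhaustive search, in constant time. The score is a nondecreasing function of these outputs and the other variables, so Lemma~\ref{lem:replace} lets us replace the gadget by constants and variables. Repeat, and finish as in Lemma~\ref{lem:additive}.
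\end{proof}

\paragraph{Matroids.}
We use three standard facts \cite{Schrijver}. The images of the independent sets of a matroid under a map form a matroid, in which independence can be tested by matroid intersection. The greedy algorithm finds an independent set of maximum weight. A submodular function can be minimized in polynomial time.

Matroidal gadgets compose in the same way as Schrijver's linking systems \cite{Linking}.

\begin{lem}\label{lem:compose}
For a network of matroidal gadgets, with variables $V$ and targets $T$, there is a matroid on $V\cup T$ with the following property. For $B\subseteq V$ and $Y\subseteq T$, the set $B\cup Y$ is independent iff White, holding $V\setminus B$, can activate $Y$. Its rank function is computable in polynomial time.
\end{lem}

\begin{proof}
Regard the constants as gadgets, and insert an identity gadget in any wire leading directly from a variable to a target. These gadgets are matroidal. Form the direct sum of all the gadget matroids, and map each port to its wire. In the image matroid, a set of wires is independent iff each can be assigned to one of its ports so that the chosen ports are independent at every gadget.

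Identify each variable and target with its wire, and let $E$ be the remaining wires. The set $E\cup V$ is independent, since we may assign each of its wires to an input. Contract $E$. Given an assignment of $E\cup B\cup Y$, call a wire active if it is assigned to an output or belongs to $V\setminus B$. The chosen ports at a gadget are then exactly its inactive inputs and its active outputs. So the assignment is valid iff the activation is feasible, and every activation of $Y$ using the variable wires $V\setminus B$ arises in this way.
\end{proof}

With one target, the game on this matroid is the switching game solved by Lehman \cite{Lehman}. The next proof uses the principal-partition approach to that game \cite{BW}, and shows that weighted targets can be played simultaneously.

\begin{lem}\label{lem:matroid}
If all gadgets in $\Gamma$ are matroidal, the $\Gamma$-game is in P.
\end{lem}

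\begin{proof}
Let $r$ be the rank function from Lemma~\ref{lem:compose}. Sort the targets by weight, $w_1\ge\dots\ge w_m$, and let $T_j$ consist of the first $j$. If Black finishes with $B$, the greedy algorithm shows that the score is $\sum_jw_jf_j$, where
\[ f_j=r(B\cup T_j)-r(B\cup T_{j-1}). \]
Each $f_j$ is a monotone Boolean function of White's set. We show that $f_1,\dots,f_m$ have no fork, and compute their statuses.

Consider a position with Black's set $B$ and free set $U$. For $A\subseteq U$, put
\[ q_j(A)=2r(B\cup A\cup T_j)-|A|,\qquad g_j=\min_A q_j(A),\qquad d_j=g_j-g_{j-1}\in\{0,1,2\}. \]
Each $q_j$ is submodular, so it has a least minimizer $L_j$ and a greatest minimizer $H_j$. Submodularity of $r$ also gives
\[ q_{j-1}(A)+q_j(A')\ \ge\ q_{j-1}(A\cap A')+q_j(A\cup A'). \]
Applying this to minimizers shows that $L_{j-1}\subseteq L_j$ and $H_{j-1}\subseteq H_j$. Note also that adding one element to $A$ changes $q_j(A)$ by $\pm1$.

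If White takes $x$, the minima are restricted to sets avoiding $x$. This raises $g_j$ by $1$ if $x\in L_j$, and otherwise leaves it alone. So $d_j$ changes only if $x\in L_j\setminus L_{j-1}$, and then it rises by $1$. If Black takes $x$, then apart from a shift common to all $j$, the minima are restricted to sets containing $x$. This raises $g_j$ by $1$ exactly when $x\notin H_j$. So $d_j$ changes only if $x\in H_j\setminus H_{j-1}$, and then it falls by $1$. In either case at most one $d_j$ changes.

Since $q_j(A)$ has the parity of $|A|$, both set differences are nonempty when $d_j=1$. Either player can then move $d_j$ in his own favor. When $U$ is empty, $d_j=2f_j$. By induction on $|U|$, the status of $f_j$ is $d_j/2$.

Thus there is no fork, and the statuses can be found by submodular minimization. Apply Lemma~\ref{lem:replace}, and finish as in Lemma~\ref{lem:additive}.
\end{proof}

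\section{PSPACE-completeness}

\paragraph{Formula Game.}
In the \emph{weighted formula game} we are given a CNF formula without negations, a weight for each clause, and a threshold $k$. The players alternately take variables. White wins iff the clauses containing one of his variables have total weight at least $k$. A formula is \emph{planar} if its variable--clause graph is.

We need three operations on a drawing of a CNF formula, following Lichtenstein \cite{Lichtenstein}. Each adds new variables, and gives an equivalent formula once these are existentially quantified.
\begin{enumerate}
\item To \emph{subdivide} the edge from a literal $\ell$ to a clause $C$, replace $\ell$ in $C$ by a new variable $y$, and add the clause $\ell\vee\neg y$.
\item To \emph{remove a crossing}, use Lichtenstein's crossover. This is a fixed planar formula, with at most three literals per clause, having variables $a,b,a',b'$ in order around its outer face. Values of these extend to a satisfying assignment iff $a=a'$ and $b=b'$. Subdivide one edge using $a$ and $a'$ for the two occurrences of $y$, and the other using $b$ and $b'$.
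\item To \emph{spread} a variable with $d>3$ occurrences, replace it by a cycle consisting of itself and $d-1$ new variables, each implying the next and each taking one occurrence.
\end{enumerate}

The next proof orders the moves by means of heavy triples, a device taken from the analysis of the game Incidence \cite{Incidence}.

\begin{lem}\label{lem:formula}
For either choice of first player, the weighted formula game is PSPACE-hard on planar formulas with at most three variables per clause and polynomially bounded weights.
\end{lem}

\begin{proof}
Start with a quantified 3-CNF formula. Remove crossings and spread variables, quantifying the new variables innermost. Add unused variables so that the quantifiers alternate, beginning with the first player's; White owns $\exists$ and Black owns $\forall$. Let the variables be $x_1,\dots,x_n$ in order, and let there be $m$ clauses.

\emph{Round} $i$ consists of three game variables: the two literals of $x_i$, and a dummy. Each clause becomes a clause of weight $1$ on its literals. Each variable of round $i$ also gets a unit clause, of weight $(m+1)(n+1-i)$. Since $x_i$ occurs at most three times, its positive occurrences are consecutive in the drawing, so separating its literals preserves planarity. Let $K$ be the weight White would get from the added unit clauses if the rounds were played in order, and set $k=K+m$.

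Let $P$ be the player who wins the quantified formula. He always moves in the earliest round with a free variable. His first move in a round takes a literal if possible, and if he owns the quantifier, he prefers the literal recommended by his winning strategy. He regards this literal as true if he is White, and false if he is Black.

Let $c_i$ be the number of variables $P$ obtains from the first $i$ rounds, and let $c_i^*$ be the number of turns he has among the first $3i$. Then $c_i\ge c_i^*$, and the added unit clauses of his variables weigh $(m+1)\sum_ic_i$. If any inequality is strict, he gains at least $m+1$ over orderly play, and wins regardless of the other clauses.

Otherwise, each move of $P$ at a time $\tau$ lies in round $\lceil\tau/3\rceil$, and all earlier rounds are then finished. If he owns $x_i$, he therefore finds round $i$ untouched at time $3i-2$, and takes the recommended literal. If not, at most one variable of round $i$ is gone at time $3i-1$, and he takes some literal. The resulting assignment follows his strategy. If he is White, he holds a literal of every clause. If he is Black, he holds all the literals of some clause. Either way he wins.
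\end{proof}

\paragraph{Logic.}
Suppose first that all gadgets in $\Gamma$ are deterministic. White may as well activate every wire he can, so a network is a circuit.

A monotone function which is neither a constant nor a disjunction of variables has a minimal true set with at least two elements. Keep two of these as inputs, fix the rest of the set to $1$, and fix all other inputs to $0$. The result is an \AND. Dually, a monotone function which is neither a constant nor a conjunction yields an \OR. Fixing inputs and discarding outputs never harms planarity.

The \emph{dual} $\Gamma^*$ is obtained by replacing each output function $f(x)$ by $\neg f(\neg x)$. Dualizing a network of total weight $W$, including its constants, and replacing $k$ by $W-k+1$, exchanges the roles of the players. PSPACE is closed under complement. So hardness for both choices of first player passes from $\Gamma^*$ to $\Gamma$.

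\paragraph{Links.}
A fork need not give us a split, but it gives a substitute. A \emph{link} is a planar piece of network with its own variables, no inputs, and two outputs, called its \emph{ends}. Each end has status $1$, but their conjunction has status at most $\half$. Thus White can defend either end, but Black, moving first, can make one of them false.

\begin{lem}\label{lem:link}
Suppose $\Gamma$ is deterministic, builds \AND\ and \OR, and has a fork. Then $\Gamma$ or $\Gamma^*$ builds a link.
\end{lem}

\begin{proof}
Among all forks in gadgets of $\Gamma$, choose one whose position has the fewest free variables. Dualizing if necessary, assume it is a Black move. Set up the position with constants and variables, and discard all but two affected outputs, $f$ and $g$. Each has status $1$ or $\half$. \OR\ each output of status $\half$ with a new variable of its own. We now have two ends of status $1$.

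Let Black play the fork. The statuses of $f$ and $g$ both drop by $\half$, and by minimality no forks remain. Apply Lemma~\ref{lem:replace}. An output which has dropped to $\half$ is replaced by a variable. An output which has dropped to $0$ leaves only its added variable. So the conjunction of the ends is equivalent to the conjunction of two distinct free variables, and White cannot take both.
\end{proof}

\begin{lem}\label{lem:simulate}
With \AND, \OR, and a link, an instance of the weighted formula game can be converted in polynomial time to a network game with the same first player and the same winner. The conversion preserves planarity.
\end{lem}

\begin{proof}
Let the formula have $n$ variables, $e$ occurrences of variables, total weight $W$, and threshold $k\ge0$. Let a link have $l$ variables. For each occurrence of a variable $s$ in a clause $C$, lay a \emph{bundle} of $n+el+1$ links side by side along the edge from $s$ to $C$. Call their ends near $s$ \emph{inner}, and their ends near $C$ \emph{outer}.

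The \AND\ of a bundle's outer ends stands for $s$ in $C$. The \OR\ of these signals at $C$ feeds a target with the weight of $C$. At $s$ we place a game variable, also called $s$, and compute the \emph{guard}
\[ s\ \vee\ \bigwedge(\text{all inner ends at }s). \]
Each guard feeds a target of weight $W+1$. The threshold is $n(W+1)+k$. Thus White needs every guard, and clauses of weight at least $k$.

Suppose White wins the formula game. The \emph{cluster} of $s$ consists of $s$ and its links. White regards Black's first move in a cluster not yet assigned to either player as a choice of that variable, and he takes variables as his strategy directs. If he takes $s$, its guard is true. He answers later moves in its links locally, keeping every outer end at status $1$.

Now consider a cluster just chosen by Black. If Black took $s$, every inner end still has status $1$, and so does their conjunction. If Black moved in a link, the conjunction has status at least $\half$, and $s$ is not Black's. In both cases the guard has status $1$, and White preserves this by answering later moves within the cluster. Spare White moves do no harm. So White makes every guard true, together with every clause he satisfies in the formula game.

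Suppose instead that Black wins the formula game. He first follows his strategy on the variables $s$, treating any White move which is not a legal formula-game move as an arbitrary legal one. He obtains a set $B$ such that the clauses not contained in $B$ weigh less than $k$. Then, for each bundle at each $s\in B$ in turn, he finds an untouched link, and plays there until its variables are exhausted. This makes one of its ends false. An untouched link is always available, because White makes at most $n+el$ moves before the last bundle is begun. If any of these false ends is inner, a guard fails. If all are outer, every clause contained in $B$ fails. Either way Black wins.
\end{proof}

\begin{lem}\label{lem:det}
Suppose all gadgets in $\Gamma$ are deterministic, some gadget is not additive, and some gadget has a fork. Then the planar $\Gamma$-game is PSPACE-hard.
\end{lem}

\begin{proof}
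Some output depends on at least two inputs, since otherwise every gadget is additive. Some two outputs of one gadget depend on a common input, since there is a fork.

If every output function is a constant or a disjunction, these two facts give an \OR\ and a split, by fixing other inputs to $0$. The formulas of Lemma~\ref{lem:formula} can then be built directly. If every output function is a constant or a conjunction, the same applies to $\Gamma^*$. Otherwise both $\Gamma$ and $\Gamma^*$ build \AND\ and \OR, and we use Lemmas \ref{lem:formula}, \ref{lem:link}, and \ref{lem:simulate}.
\end{proof}

\paragraph{Switches, Levers, and Couplers.}
For the next two lemmas, suppose $\Gamma$ contains a gadget which is not deterministic, one which is not matroidal, and one which is not additive. They need not be distinct. Our use of the nonmatroidal gadget is related to Feder's work on satisfiability without fanout \cite{Feder}. Here there is the further obstacle that two outputs cannot be wired together.

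We will declare certain targets \emph{compulsory}. When the construction is finished, each of these receives a weight greater than the total of all noncompulsory weights, and this weight is added to the threshold. So we consider only activations that include every compulsory target, and leave those targets out of the score.

\begin{lem}\label{lem:parts}
$\Gamma$ builds the following planar pieces.
\begin{itemize}
\item A \emph{switch} has no inputs and two outputs. Either output may be activated, but not both.
\item A \emph{lever} has no inputs and three outputs $p,q,r$. The maximal sets that may be activated are $\{p,q\}$ and $\{r\}$.
\item A \emph{coupler} has inputs $a,a'$ and no outputs. Its internal targets score $c+\lambda(a+a')+\mu(a\vee a')$, for fixed integers $c$, $\lambda\ge0$, and $\mu>0$.
\end{itemize}
\end{lem}

\begin{proof}
In the nondeterministic gadget, choose $X$ and a minimal set $Y$ not enabled by $X$, with $|Y|\ge2$. Fix the inputs to $X$, make all but two members of $Y$ compulsory, and discard the outputs outside $Y$. This is a switch.

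Feed each input of the nonmatroidal gadget from a switch, and let the other output of that switch represent the input. All ports are now represented by outputs, and a set of them can be activated iff it is independent. A nonempty family closed under subsets is a matroid as soon as the augmentation axiom holds for pairs $J,J'$ with $|J\setminus J'|=1$ and $|J'\setminus J|=2$ \cite[Theorem 39.1]{Schrijver}. So there are independent sets $A\cup\{r\}$ and $A\cup\{p,q\}$ such that $A\cup\{r,p\}$ and $A\cup\{r,q\}$ are dependent. Make $A$ compulsory, and discard everything else except $p,q,r$. This is a lever.

For the nonadditive gadget, some $\varphi_w$ has a nonzero second difference. Attach targets of weights $w$, and fix all but two inputs, to obtain a score
\[ c_0+\alpha a+\beta b+\gamma ab,\qquad\gamma\ne0. \]
Monotonicity gives $\alpha\ge0$ and $\alpha+\gamma\ge0$. Take two copies, and feed their $b$ inputs from one switch. The best score is
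\[ 2c_0+\beta+\alpha(a+a')+\max(\gamma a,\gamma a'). \]
This is a coupler, with $\lambda=\min(\alpha,\alpha+\gamma)$ and $\mu=|\gamma|$.
\end{proof}

\paragraph{Dials.}
A coupler nearly represents a two-literal clause, but it has an unwanted linear term. We cancel that term by arranging levers in rings.

A \emph{clause system} is a planar graph whose vertices are Boolean unknowns, with a two-literal clause on each edge. Clauses and literals have nonnegative integer weights. Its \emph{optimum} is the largest total weight of true clauses and literals over all settings of the unknowns. We also allow a vertex of degree one to be a game variable $s$, occurring unnegated in a clause of weight $w_s$, and having no weight of its own.

\begin{lem}\label{lem:dials}
A clause system can be converted in polynomial time to a planar network whose score, when White holds $S$, is
\[ \text{a known constant}\ +\ \mu\cdot\text{optimum}\ +\ \lambda\sum_{s\in S}w_s. \]
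\end{lem}

\begin{proof}
Each unknown becomes a \emph{dial}: a ring of $d\ge2$ levers, with a coupler between each consecutive pair. Each lever sends $r$ to one neighboring coupler, and one of $p,q$ to the other. Its remaining output is a \emph{leg}, leading out of the ring. Since $p$ and $q$ are interchangeable, $r$ can face either way around the ring without a crossing. Multiply the weights in the ring couplers by an integer $J$ greater than the total noncompulsory weight outside all rings.

White may as well activate a maximal set at each lever. The lever then activates exactly one of its two ring wires, and so \emph{points} clockwise or counterclockwise. The linear terms around a ring therefore sum to the constant $J\lambda d$. All $d$ couplers earn their bonus $J\mu$ iff all the levers point the same way. By the choice of $J$, this holds in every optimal activation. So a dial has two settings, representing true and false. A leg is active iff its lever points away from $r$. We can thus provide legs for either literal, in any number and any cyclic order.

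For a literal of weight $w$, send a leg to a target of weight $\mu w$. For a clause $\ell\vee\ell'$ of weight $w$, send the two literals to a coupler whose weights are multiplied by $w$. This scores $\mu w(\ell\vee\ell')+\lambda w(\ell+\ell')$, plus a constant. If $\ell$ comes from a dial, send an extra leg for $\neg\ell$ to a target of weight $\lambda w$, which makes its linear term constant. Do the same for $\ell'$. Only the linear terms of the game variables remain.
\end{proof}

\paragraph{The Dichotomy.}

\begin{thm}\label{thm:main}
Let $\Gamma$ be a finite set of gadgets. If they are all additive, all matroidal, or all fork-free, then the $\Gamma$-game is in P. Otherwise it is PSPACE-complete, even for planar networks with polynomially bounded weights.
\end{thm}

\begin{proof}
The polynomial cases are Lemmas \ref{lem:additive}, \ref{lem:forkfree}, and \ref{lem:matroid}. In all cases, depth-first search over moves and activations takes polynomial space.

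Suppose none of the three conditions holds. If all gadgets are deterministic, apply Lemma~\ref{lem:det}. Otherwise Lemma~\ref{lem:dials} is available. Take an instance from Lemma~\ref{lem:formula}, with $n$ variables, total weight $W$, and White moving first. Form a clause system with an unknown $u_s$ for each game variable $s$, and an unknown $t_{C,s}$ for each occurrence of $s$ in a clause $C$. The literal $t_{C,s}$ has the weight of $C$. The clauses of the system are
\[ s\vee\neg u_s,\qquad u_s\vee\neg t_{C,s},\qquad \neg t_{C,s}\vee\neg t_{C,s'}\quad(s\ne s'), \]
each of weight $3W+1$. The system is planar, since each clause vertex of the formula has become a triangle, an edge, or a point.

Setting every unknown false satisfies all these clauses, so an optimal setting also satisfies them all. It collects the weight of $C$ at most once, and does so exactly when White holds a variable of $C$. Thus the optimum is a constant plus White's score in the formula game. The last term in Lemma~\ref{lem:dials} is $\lambda(3W+1)\lceil n/2\rceil$, however the game is played. A suitable threshold therefore gives the network the same winner as the formula. All the weights we have used are polynomially bounded.
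\end{proof}

\section{Simple Endgames}

Buro \cite{Buro} studied Amazons endgames in which the players can no longer interact, and Hearn recovered their hardness from his gadgets. The corresponding question here concerns a network with no variables: is White's score at least $k$? We call this the \emph{$\Gamma$-endgame}.

\begin{thm}
If the gadgets of $\Gamma$ are all additive, all matroidal, or all deterministic, then the $\Gamma$-endgame is in P. Otherwise it is NP-complete, even for planar networks with polynomially bounded weights.
\end{thm}

\begin{proof}
The first two cases follow from Lemmas \ref{lem:additive} and \ref{lem:matroid}, and the third is circuit evaluation. An activation is a certificate for membership in NP. For hardness, we reduce from maximum independent set in planar graphs \cite{GJS}. Given a graph with $n$ vertices, give each vertex an unknown of weight $1$, and each edge $uv$ the clause $\neg u\vee\neg v$, of weight $n+1$. The optimum is a constant plus the size of a largest independent set. Apply Lemma~\ref{lem:dials}.
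\end{proof}

\section{A Single Victory Gadget}

In the \emph{one-target game}, every target but one has weight $0$, and White must activate the remaining one. This is the form used in \cite{Hearn,GPC}. Recall that \emph{Schaefer's game}, in which White must satisfy every clause of a positive CNF formula, is PSPACE-complete \cite{SchaeferGames}. It remains so with Black moving first: add one new variable to all the clauses, and Black must begin by taking it.

\paragraph{General Networks.}
A gadget is \emph{disjunctive} if every minimal input set enabling a given single output has at most one element. It is \emph{conjunctive} if every set of outputs is enabled by at most one minimal input set.

\begin{thm}\label{thm:one}
If the gadgets of $\Gamma$ are all disjunctive, all conjunctive, or all fork-free, then the one-target $\Gamma$-game is in P. Otherwise, with wires allowed to cross, it is PSPACE-complete.
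\end{thm}

\begin{proof}
With disjunctive gadgets, any activation of the target can be pruned to a single path, traced backward. So White's winning condition is a constant or a disjunction of variables, and graph search finds it. With conjunctive gadgets, we pass the target's requirements backward in topological order. We either meet an impossible requirement or find the unique minimal set of variables White needs. In both cases the winner is immediate. The third case is Lemma~\ref{lem:forkfree}.

Otherwise, a nondisjunctive gadget gives an \AND. A nonconjunctive gadget has a set of outputs with two minimal enabling sets. Taking the \AND\ of those outputs gives a function which is neither a constant nor a conjunction, and hence an \OR.

If $\Gamma$ is deterministic, apply Lemmas \ref{lem:link} and \ref{lem:simulate} to Schaefer's game. White needs every guard and every clause, so we may join them all to one target with \AND s. If the link came from $\Gamma^*$, dualize the finished network.

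If $\Gamma$ is not deterministic, take $X$ and $Y$ as in Lemma~\ref{lem:parts}. One member of $Y$ and the \AND\ of the others form a switch, with no compulsory targets. Use the same network as before, with one switch in place of each bundle. With all guards active, the outer ends at $s$ can be activated iff White holds $s$. So the target can be activated iff White has satisfied the formula.
\end{proof}

\paragraph{Planar Networks.}
Hearn's crossover uses both splits and half crossovers, and the planar basis of \cite{GPC} includes both split and choice. Either one of the latter pair is enough. The common ingredient is the \emph{bridge}
\[ (a\wedge t)\vee(t\wedge b)=t\wedge(a\vee b), \]
in which the two uses of $t$ are supplied by a split or by a choice. It is planar, with $a$ and $b$ entering from opposite sides of the line from $t$ to the output.

\begin{thm}
Let $\Gamma\subseteq\{\text{\AND},\text{\OR},\text{split},\text{choice}\}$. The planar one-target $\Gamma$-game is PSPACE-complete if $\Gamma$ contains \AND, \OR, and at least one of split and choice. Otherwise it is in P.
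\end{thm}

\begin{proof}
Without \AND\ the gadgets are disjunctive, without \OR\ they are conjunctive, and with neither split nor choice they are fork-free. By Theorem~\ref{thm:one}, it remains to prove hardness for two sets.

\medskip\noindent\emph{Using choice.}
Take an instance of Schaefer's game. Replace each game variable $s$ by an auxiliary variable $y_s$, and add the clause $s\vee\neg y_s$. Remove crossings and spread the auxiliary variables. We obtain a planar formula, with each game variable a pendant vertex, whose auxiliary variables can be set to satisfy it iff White has satisfied the original.

Wire each game variable to its clause. On every other edge place a switch, made from a choice and a constant $1$. At each clause, take the \OR\ of the arriving wires. At each auxiliary variable, take the \AND\ of the wires on positive edges, the \AND\ of those on negative edges, and the \OR\ of the two results. (An empty \AND\ is $1$.) Call these outputs \emph{checks}. Each is computed without crossings and leads into a face. They can all be activated iff the auxiliary variables can be set to satisfy the formula.

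Choose a rooted spanning tree of the dual graph. In each face, \AND\ the checks there with the signals arriving from its children, and send the result $t$ to its parent. To take $t$ across an edge, replace that edge's switch by two switches in a row, and use their adjacent outputs as $a$ and $b$ in a bridge. Given $t$, activating the bridge permits either of the two remaining outputs, but not both. So the edge still acts as a switch. The signal in the root face feeds the target.

\medskip\noindent\emph{Using split.}
We force an order of play with a chain of quantifier stages, as in Even and Tarjan's reduction \cite{ET}. Take a quantified 3-CNF formula, and place its variables in order along a horizontal line. Let edges for positive occurrences leave upward, and those for negative occurrences downward. Draw all clauses and crossings to the right of the last variable. Remove the crossings, and spread the new variables.

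Continue the line as a simple curve, the \emph{spine}, visiting the new variables from left to right and avoiding the clauses. Each new variable has degree at most three. With a bounded detour, the spine can therefore pass through it so as to separate its positive edges from its negative ones. Wherever the spine crosses an edge, subdivide the edge, putting the added variable on the spine. All new variables are existential and innermost, so we may quantify them in spine order. Insert unused variables to make the quantifiers alternate, beginning with $\exists$, and extend the spine to infinity in both directions.

Let there be $N$ variables. Stage $i$ has three game variables: the literals $a_i,b_i$, on their respective sides of the spine, and $z_i$. Let $c_i$ be the conjunction of the clauses whose last variable is the $i$th. Put $t_{N+1}=1$ and
\[
t_i=c_i\wedge\operatorname{maj}(a_i,m_i,b_i),\qquad
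m_i=\begin{cases}z_i\wedge t_{i+1}&\text{if stage $i$ is existential,}\\ z_i\vee t_{i+1}&\text{if it is universal.}\end{cases}
\]
The signal $t_1$ feeds the target.

This circuit is planar, with the $t_i$ running backward along the spine. If $u$ is the bridge output $m_i\wedge(a_i\vee b_i)$, then the majority is $(a_i\vee u)\wedge(u\vee b_i)$, which has the same layout as a bridge. For $c_i$, consider a clause whose last literal is $a_i$. Its edges to $a_i$ and to an earlier variable enclose, with the spine, a region from which no later variable can be reached. Hence the edges of all such clauses come consecutively at $a_i$, next to the earlier part of the spine. (Unit clauses are pendant, and can be put there.) Each such clause sends the \OR\ of its other literals along its edge toward $a_i$. We \AND\ these signals, \OR\ the result with a copy of $a_i$, and \AND\ that into the spine. We do the same for $b_i$.

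White owns the existential stages, and Black the universal ones. A stage is \emph{regular} if each player holds one literal and the owner holds $z_i$. Its majority then equals $t_{i+1}$. A player \emph{captures} a stage if he holds both literals, or if he is not the owner and holds $z_i$ and one literal. Its majority is then fixed in his favor.

Let $P$ win the quantified formula. Suppose that the moves so far have exactly completed the stages before $i$, all regularly, so the owner of stage $i$ is to move. If this is $P$, he takes the literal recommended by his strategy, as in Lemma~\ref{lem:formula}. He next takes the other literal if it is free, and $z_i$ if not. If the opponent is the owner, there are three cases.
\begin{itemize}
\item If the opponent takes a literal, $P$ takes the other, and then $z_i$ if it is still free.
\item If the opponent takes $z_i$, $P$ takes a literal, and then the other if it is still free.
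\item If the opponent plays elsewhere, $P$ takes $z_i$, and then a literal.
\end{itemize}
So either $P$ captures the stage, or it becomes regular in three moves. The first literals $P$ takes in the successive stages define an assignment which follows his strategy.

If $P$ is White, he thereby makes $c_j$ true for every stage $j$ reached. Hence $t_1=1$, whether he captures a stage or all stages are regular. If $P$ is Black, a capture gives $t_1=0$. If instead all stages are regular, he holds every literal of some clause, and again $t_1=0$.
\end{proof}

\section{Conclusion}

For acyclic networks of monotone gadgets, with constants and weighted targets, a reduction in the style of the Amazons proof is available unless the gadgets are all additive, all matroidal, or all fork-free. In each of those cases there is a polynomial algorithm. The conditions can be checked one gadget at a time, and planarity makes no difference.

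With a single target, our classification of arbitrary gadget sets allows wires to cross; in the plane we have settled only the subsets of the four standard gadgets. We do not know whether Theorem~\ref{thm:one} holds for planar networks in general. A first test case consists of \AND, \OR, and the switch. Networks with cycles or reusable gadgets are also outside our results.

\end{document}
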